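# Branch-and-Bound Trees of Incremental and Non-incremental Formulations for Minimum-Energy Multicasting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In integer programming models for minimum-energy multicasting, a binary variable may state that a node uses exactly a given power, or that it uses at least that power. The resulting non-incremental and incremental flow formulations have equivalent continuous relaxations. We compare their smallest branch-and-bound trees, assuming variable branching, pruning by linear programming bounds, and no cutting planes. If the non-incremental formulation proves a lower bound $\theta$ with $s$ leaves, then the incremental one proves $(1-\varepsilon)\theta$ with at most $s^{1/\varepsilon}$ leaves. Instances with asymmetric power requirements show that this exponent is optimal up to a constant factor, and that the loss in the opposite direction can be exponential for every fixed $\varepsilon<1$. For proving exact optimality, either formulation can be exponentially better than the other, even for broadcasting in the plane with squared distances as power requirements. Finally, one redundant variable per node lets the non-incremental formulation prove every bound with at most quasi-polynomial overhead relative to the incremental one. For general power requirements, the exponent of this overhead is determined asymptotically.

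**Keywords:** ad hoc networks; multicasting; integer programming; branch-and-bound; binarization

## 1 Introduction

A transmission in a wireless ad hoc network is received by every node within its range. A forwarding node therefore pays only for its most demanding recipient. The Minimum Energy Multicast Problem (MEMP) asks for transmission powers of minimum sum that connect a source to a set of destinations. It was studied by Wieselthier et al. [12], and it is NP-hard even for geometric instances [5].

Bauer, Haugland and Yuan [3] classified a number of integer programming models for MEMP by the strength of their relaxations. Their strongest class contains two multicommodity flow models. In **F2**, a binary variable selects a power level at a node. In the incremental model **ΔF2**, a binary variable indicates that the level is attained or exceeded. The authors expected **ΔF2** to give a more efficient search, because its branches are better balanced. Their experiments did not confirm this, and suggested instead that the better choice depends on the density of destinations.

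This raises a question that is independent of any solver. *If one of the two formulations has a small branch-and-bound tree, must the other have one too?*

The same modelling choice occurs throughout integer programming. Balanced branching on ordered alternatives goes back to Beale and Tomlin [4], and it motivates the incremental formulations of Yıldız and Vielma [13]. Owen and Mehrotra [11] showed drawbacks of branching on binary expansions of integer variables. In the terminology of Dash et al. [6], **F2** and **ΔF2** use the full and the unary binarization, respectively. Dash et al. proved that these have equally strong projected split closures. They also gave examples where a suitable binarization yields smaller trees than the original integer variables do. Aprile et al. [1] compared binarizations under sequential convexification. In constraint satisfaction, Hwang and Mitchell [9] proved that testing one value at a time can be exponentially better than branching on all values at once. We are not aware of earlier bounds relating the smallest trees of the full and the unary binarization at a given optimality tolerance.

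In this paper we show that the answer depends on the tolerance. The main result is that, after giving up any fixed fraction $\varepsilon$ of the bound, **ΔF2** is at most polynomially worse than **F2**. The worst-case exponent is $\Theta(1/\varepsilon)$. When asymmetric power requirements are allowed, **F2** can be exponentially worse than **ΔF2** at every fixed tolerance. In this sense the expectation in [3] is correct. The proof uses the fact that raising a power preserves feasibility, and it makes no use of balance. At tolerance zero the expectation fails: the two formulations are exponentially incomparable on planar broadcast instances.

Two familiar ideas enter the proofs. Lower bounds on tree size go back to Jeroslow [10], and we obtain most of ours from independent copies of a small instance, counting solutions that cannot share a leaf (compare [2, 7]). The upper bounds charge work to the smaller of two subtrees, as in the decision tree arguments of Ehrenfeucht and Haussler [8].

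Section 2 defines the formulations and their trees. Section 3 contains the main result, its tightness, and the failure of its converse. The planar instances are constructed in Section 4. In Section 5 we show how one redundant variable per node removes the exponential disadvantage of **F2**.

## 2 Preliminaries

Let $V=\{i_0,\dots,i_n\}$ be the node set, $i_0$ the source, and $D\subseteq V\setminus\{i_0\}$ the set of destinations. Every ordered pair of distinct nodes is an arc with a non-negative power requirement, also called its cost. For each node $i$, fix an ordering $\pi_i(1),\dots,\pi_i(n)$ of the other nodes by non-decreasing cost from $i$. Denote these costs by $c_{i1}\le\dots\le c_{in}$, and put $c_{i0}=0$. At *level* $k$, node $i$ pays $c_{ik}$ and *reaches* $\pi_i(1),\dots,\pi_i(k)$. At level 0 it is *idle*.

PROBLEM 1. *Assign levels of minimum total cost such that every destination is the end of a path from $i_0$ in which each node reaches its successor.*

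The optimal cost is denoted by $\zeta^*$. Let $\mathcal F^d$ be the set of non-negative unit flows from $i_0$ to $d$, and write $f^d_{ik}$ for the flow on the arc $(i,\pi_i(k))$. The two formulations of [3] are as follows, where $i\in V$, $1\le k\le n$ and $d\in D$.

$$
\begin{aligned}
[\mathbf{F2}]\quad &\min \sum_{i\in V}\sum_{k=1}^n c_{ik}y_{ik}\\
\text{s. t.}\quad &\sum_{\ell=k}^n f^d_{i\ell}\le\sum_{\ell=k}^n y_{i\ell},\qquad f^d\in\mathcal F^d, &&(1)\\
&\sum_{k=1}^n y_{ik}\le 1,\qquad y_{ik}\in\{0,1\}. &&(2)
\end{aligned}
$$

$$
\begin{aligned}
[\mathbf{\Delta F2}]\quad &\min \sum_{i\in V}\sum_{k=1}^n (c_{ik}-c_{i,k-1})x_{ik}\\
\text{s. t.}\quad &\sum_{\ell=k}^n f^d_{i\ell}\le x_{ik},\qquad f^d\in\mathcal F^d,\\
&x_{i1}\ge\dots\ge x_{in},\qquad x_{ik}\in\{0,1\}. &&(3)
\end{aligned}
$$

We include the valid inequalities in (2) and (3), as is done in the discussion of branching in [3]. The substitution $x_{ik}=\sum_{\ell\ge k}y_{i\ell}$ identifies the two relaxations. We let $\mathbf{F2^+}$ denote **F2** with the additional binary *idle variables* $y_{i0}=1-\sum_{k\ge1}y_{ik}$.

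A fractional solution thus gives each node a probability distribution on its levels. We often use the average of two level assignments. If both assignments connect a destination $d$ to the source, then the average of the two paths satisfies (1) for $d$.

A *cell* is a product $A=\prod_{i\in V}A_i$ of sets of levels, and a *box* is a cell whose factors are intervals. Let $\zeta(A)$ be the minimum cost of a feasible fractional solution with $y_{ik}=0$ for all $k\notin A_i$, including $k=0$. If there is none, then $\zeta(A)=\infty$. Shrinking a cell cannot decrease $\zeta$.

A *tree* is a rooted binary tree whose internal vertices have labels $(i,K)$, with $i\in V$ and $K\subseteq\{0,\dots,n\}$. If such a vertex has the cell $A$, its children have the cells obtained by replacing $A_i$ by $A_i\cap K$ and by $A_i\setminus K$. Unless another starting cell is specified, the root allows all levels. Variable branching corresponds to the following labels.

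| Formulation | Allowed sets $K$ |
|---|---|
| $\mathbf{F2}$ | $\{k\}$ with $k\ge1$ |
| $\mathbf{F2^+}$ | $\{k\}$ with $k\ge0$ |
| $\mathbf{\Delta F2}$ | $\{k,\dots,n\}$ with $k\ge1$ |

A tree *proves* $\theta$ if $\zeta(A)\ge\theta$ for the cell $A$ of every leaf. For $0<\theta\le\zeta^*$, let $T(\theta)$, $T_+(\theta)$ and $T_\Delta(\theta)$ be the minimum numbers of leaves in trees proving $\theta$ for **F2**, $\mathbf{F2^+}$ and **ΔF2**, respectively. Clearly $T_+(\theta)\le T(\theta)$. Given an optimal incumbent, branch-and-bound with relative tolerance $\varepsilon$ must prove $(1-\varepsilon)\zeta^*$.

Every cell of a **ΔF2**-tree is a box. In an **F2**-tree, level 0 can be removed only by fixing the level of the node. Hence its cells satisfy

$$|A_i|\ge2\ \Longrightarrow\ 0\in A_i. \tag{4}$$

Lower bounds on $\zeta(A)$ will come from weak duality. A *target* is a set $U\subseteq V\setminus\{i_0\}$ that contains a destination. Level $k$ of node $i$ *enters* $U$ if $i\notin U$ and the level reaches a node of $U$. A *certificate* for $A$ consists of weights $\omega_U\ge0$ on targets and real offsets $\beta_i$ such that

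$$c_{ik}\ \ge\ \beta_i+\sum_{U\text{ entered by }(i,k)}\omega_U\qquad\forall i\in V,\ k\in A_i. \tag{5}$$

Its *value* is $\sum_i\beta_i+\sum_U\omega_U$. Unspecified weights and offsets are zero. A weight on a destination $d$ means a weight on $\{d\}$.

LEMMA 1. *The value of a certificate for $A$ is at most $\zeta(A)$.*

*Proof.* Let $U$ be a target and $d\in U\cap D$. At least one unit of $f^d$ passes from $V\setminus U$ to $U$. Apply (1) at each $i\notin U$, with $k$ the first level of $i$ that enters $U$. This shows that the variables $y_{ik}$ of the levels entering $U$ sum to at least 1. Now multiply (5) by $y_{ik}$ and sum over $i$ and $k$. □

Some instances below are specified by a list of arcs. All unlisted arcs then have a common cost $W$, larger than the listed costs and the total weight and offset of any certificate used. Levels of cost $W$ satisfy (5) automatically. In the solutions we describe for these instances, a node whose level is not specified uses its highest level of cost zero.

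## 3 Trees for Approximate Solution

Branching on $y_{ik}$ can be imitated in **ΔF2** by separating the levels below $k$, level $k$ itself, and the levels above $k$. This duplicates the subtree for $y_{ik}=0$, and repeated duplication can be exponentially expensive.

There are two ways to control the growth. If raising node $i$ to level $k$ is cheap, we treat all lower levels as level $k$ and accept a small loss in the bound. If it is expensive, then the additional copy of the subtree has already committed much power and can be pruned early. The following proof balances these alternatives.

PROPOSITION 1. *For every instance, every $0<\theta\le\zeta^*$ and every $0<\varepsilon<1$,*

$$T_\Delta\big((1-\varepsilon)\theta\big)\ \le\ T_+(\theta)^{1/\varepsilon}\ \le\ T(\theta)^{1/\varepsilon}.$$

*Proof.* Put $\theta'=(1-\varepsilon)\theta$ and fix $\lambda>0$. For a nonempty box $B$ with lowest levels $\ell_i=\min B_i$, define

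$$b(B)=\max\Big\{0,\ \theta'-\sum_{i\in V}c_{i\ell_i}\Big\}.$$

This quantity does not increase when $B$ shrinks, and $b(B)=0$ implies $\zeta(B)\ge\theta'$. We prove the following claim by induction on $s$.

*If an $\mathbf{F2^+}$-tree with $s$ leaves, started at $B$, proves $\theta'+\lambda\ln s$, then some $\mathbf{\Delta F2}$-tree with at most $s\,e^{b(B)/\lambda}$ leaves, started at $B$, proves $\theta'$.*

Write $b=b(B)$ and $E=e^{b/\lambda}$. If $s=1$ or $b=0$, one leaf suffices. Otherwise, let the root have the label $(i,\{k\})$. Let $\mathcal T_1$ and $\mathcal T_0$ be the subtrees for $y_{ik}=1$ and $y_{ik}=0$, with $s_1$ and $s_0$ leaves. If $k\notin B_i$, apply induction to $\mathcal T_0$.

Assume therefore that $k\in B_i$. Let $B^<,B^\le,B^=,B^\ge,B^>$ be the boxes obtained by comparing the level of $i$ with $k$. Empty boxes are omitted in what follows. The induction hypothesis applies to $\mathcal T_0$ on $B^<$ and on $B^>$, and to $\mathcal T_1$ on $B^=$. Put $g=c_{ik}-c_{i\ell_i}$.

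*Case 1: $g\ge b$.* Split $B$ into $B^<$ and $B^\ge$. Since $b(B^\ge)=0$, the latter box is a leaf. The number of leaves is at most $s_0E+1\le sE$.

*Case 2: $g\le\lambda\ln(s/s_1)$.* Split $B$ into $B^\le$ and $B^>$. Remove every branching on node $i$ from $\mathcal T_1$, keeping in each case the side that contains level $k$. Start the resulting tree $\mathcal T'$ at $B^\le$.

Consider a feasible fractional solution in a leaf of $\mathcal T'$. Moving all the mass of node $i$ to level $k$ preserves (1) and adds at most $g$ to the cost. The new solution belongs to the corresponding leaf of $\mathcal T_1$ started at $B^=$. Hence $\mathcal T'$ proves

$$\theta'+\lambda\ln s-g\ \ge\ \theta'+\lambda\ln s_1.$$

It has at most $s_1$ leaves, so induction applies to it on $B^\le$. The total number of leaves is at most $s_1E+s_0E=sE$.

*Case 3: $\lambda\ln(s/s_1)<g<b$.* Use two branchings to split $B$ into $B^<$, $B^=$ and $B^>$. Both $b(B^=)$ and $b(B^>)$ are at most $b-g$. Since $e^{-g/\lambda}<s_1/s$, the number of leaves is at most

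$$s_0E+(s_1+s_0)Ee^{-g/\lambda}\ \le\ s_0E+s_1E=sE.$$

This proves the claim. Now let $s=T_+(\theta)$, where we may assume $s\ge2$, and choose $\lambda=\varepsilon\theta/\ln s$. Then $\theta'+\lambda\ln s=\theta$, and the full box has $b=\theta'$. The claim gives a tree with at most $s\cdot s^{(1-\varepsilon)/\varepsilon}=s^{1/\varepsilon}$ leaves. □

The network structure plays no part in this proof. It applies to any minimization model whose integer decisions are levels with non-negative, non-decreasing, additive costs, provided that moving mass to a higher level preserves feasibility in the relaxation.

We next show that the exponent cannot be improved by more than a constant factor.

PROPOSITION 2. *Let $m,q\ge2$ be integers and $\varepsilon=1/(8m)$. There is an instance with*

$$T(\zeta^*)\le mq+1\qquad\text{and}\qquad T_\Delta\big((1-\varepsilon)\zeta^*\big)\ge q^{\,1/(16\varepsilon)-1}.$$

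*Proof.* Put $\eta=1/(m+2)$. The instance consists of the source and $m$ copies of the following network. The relays are $v_j,v'_j,v''_j$, and the destinations are $z,z',z''$ and $e_j,e'_j,e''_j$, for $1\le j\le q$. The source has arcs of cost zero to all relays. The other listed arcs are:

| From | To | Cost |
|---|---|---|
| $v_j$ | $e'_\ell,\ e''_\ell$ for $\ell\ne j$ | $2-2\eta$ |
| $v_j$ | $z$ | $2-\eta$ |
| $v_j$ | $e_j$ | $2$ |
| $v'_j$ | $z'$, $e'_j$, and $e_\ell$ for $\ell\ne j$ | $1$ |
| $v''_j$ | $z''$, $e''_j$, and $e_\ell$ for $\ell\ne j$ | $1$ |

Call the unique level of $v_j$ with cost $2-\eta$ its *middle level*. Let $S_j$ be the assignment in which $v_j,v'_j,v''_j$ reach all their listed recipients. It serves the whole copy at cost 4.

We use three certificates for a copy.

1. With no restrictions, put weights $2-\eta,1,1$ on $z,z',z''$. The value is $4-\eta$.
2. If all middle levels are excluded, put weights $2,1,1$ on $z,z',z''$. The value is 4.
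3. If $v_j$ is fixed at its middle level, give it the offset $2-\eta$, and put weights $1,1-\eta,1-\eta$ on $e_j,e'_j,e''_j$. The fixed level reaches none of these three nodes. Each $v_\ell$ with $\ell\ne j$ has listed arcs only to the last two, and each remaining relay has a listed arc to exactly one. Thus (5) holds, and the value is $5-3\eta$.

In **F2**, branch on the $mq$ middle levels in turn, always continuing on the zero branch. A leaf that fixes a middle level has bound at least $(m-1)(4-\eta)+5-3\eta=4m$. The last leaf also has bound at least $4m$. Hence $\zeta^*=4m$ and $T(\zeta^*)\le mq+1$.

Now suppose that a box allows both $S_j$ and $S_\ell$ in some copy, with $j\ne\ell$. It then allows the middle levels of $v_j$ and $v_\ell$. Lower $v_j$ in $S_j$ and $v_\ell$ in $S_\ell$ to these levels, and average the two assignments. Both still serve all destinations other than $e_j$ and $e_\ell$. Destination $e_j$ receives half a unit through each of $v'_\ell$ and $v''_\ell$, and $e_\ell$ is served symmetrically. This fractional solution costs $4-\eta$.

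Choosing one $S_j$ in each copy gives $q^m$ optimal solutions, and those contained in a box $B$ form a product set. If this set is nonempty and has more than one choice in exactly $\mu$ copies, then $\zeta(B)\le4m-\mu\eta$. A leaf with bound at least $(1-\varepsilon)\zeta^*=4m-\frac12$ therefore has $\mu\le m/2+1$. It contains at most $q^{m/2+1}$ of the solutions, so at least $q^{m/2-1}$ leaves are needed. □

Proposition 1 has no counterpart with **F2** and **ΔF2** interchanged. The obstacle is (4): an **F2**-branching cannot require a node to transmit without also selecting its level.

PROPOSITION 3. *For every fixed $0<\varepsilon<1$, there is an infinite family of instances with*

$$T_\Delta(\zeta^*)=n^{O(1)}\qquad\text{and}\qquad T\big((1-\varepsilon)\zeta^*\big)=2^{\Omega(n)}.$$

*The implied constants depend on $\varepsilon$.*

*Proof.* Fix an integer $h$ with $3/(h+1)\le1-\varepsilon$, and let $m\ge1$. A *chain* is a sequence of nodes $v_0,u_1,v_1,\dots,u_m,v_m$. Its $\ell$-th *link* consists of the arcs $(v_{\ell-1},u_\ell)$, $(u_\ell,v_\ell)$ and $(v_{\ell-1},v_\ell)$, with costs $h+1$, $1$ and $h+2$. A link can be operated in two ways, each of cost $h+2$. Either $v_{\ell-1}$ and $u_\ell$ both have level 1, or $v_{\ell-1}$ has level 2 and $u_\ell$ is idle. Operating a whole chain costs $C=m(h+2)$.

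Take $2h$ disjoint chains, and join the source to their first nodes at cost zero. For every set $J$ of $h$ chains, add a destination $d_J$, joined at cost zero from the last nodes of the chains in $J$. Then $n=2h(2m+1)+\binom{2h}{h}$. Any $h+1$ chains serve all destinations, so $\zeta^*\le(h+1)C$.

*The incremental tree.* Process the chains in turn. In each chain, branch on $x_{v_\ell,1}$ for $\ell=0,\dots,m-1$, and move on to the next chain as soon as a node is fixed to be idle. The tree has $(m+1)^{2h}$ leaves. At a leaf, call a chain *broken* if such an idle node was found, and *active* otherwise. The *tail* of a broken chain is the set of nodes after its idle node. We give a certificate of value at least $(h+1)C$ at every leaf.

If at least $h+2$ chains are active, give the offset $h+1$ to the nodes $v_0,\dots,v_{m-1}$ of these chains. The value is at least $(h+2)m(h+1)=(h+1)C$.

If at most $h$ chains are active, choose a set $J$ of $h$ broken chains. The union of their tails and $\{d_J\}$ is entered by no allowed level of cost below $W$. Give this target the weight $(h+1)C$.

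If exactly $h+1$ chains are active, do the following for each of them. Let $J$ consist of this chain and the $h-1$ broken chains, and let $U$ consist of $d_J$ and the tails of the broken chains. For $1\le\ell\le m$, put weight $h+1$ on $U\cup\{u_\ell,v_\ell,\dots,v_m\}$ and weight 1 on $U\cup\{v_\ell,\dots,v_m\}$, where the added nodes are final segments of the active chain. Among the allowed levels of cost below $W$, the first target is entered only by levels 1 and 2 of $v_{\ell-1}$. The second is entered only by level 2 of $v_{\ell-1}$ and level 1 of $u_\ell$. Hence (5) holds, and the total value is $(h+1)C$.

It follows that $\zeta^*=(h+1)C$ and $T_\Delta(\zeta^*)\le(m+1)^{2h}$.

*The non-incremental trees.* Consider the $2^{2hm}$ feasible solutions that operate all links. Let $A$ be the cell of an **F2**-leaf containing at least one of them, and let $\mu$ be the number of links for which $A$ allows only one of the two ways. Then $A$ contains a fraction $2^{-\mu}$ of these solutions.

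Operate those $\mu$ links in the allowed way. In every other link, $A$ allows levels 1 and 2 at $v_{\ell-1}$, and hence also level 0 by (4). Put mass $1/h$ on level 2 and the rest on level 0, and leave $u_\ell$ idle. Every chain can now carry $1/h$ units of each commodity, so every destination can receive one unit. Therefore

$$\zeta(A)\le 2C+\mu(h+2).$$

Since $(1-\varepsilon)\zeta^*\ge3C$, a tree proving this bound has $\mu\ge m$ at every such leaf. It thus has at least $2^m$ leaves. □

## 4 Trees for Exact Solution of Planar Instances

In a *planar broadcast instance*, the nodes are points in $\mathbb R^2$, the cost of $(i,j)$ is the squared distance $|ij|^2$, and $D=V\setminus\{i_0\}$. This cost function is the one used in the experiments of [3].

Both constructions in this section combine copies of a small planar broadcast instance $\Gamma$ whose source $r$ is its unique leftmost point. For $m\ge2$, translate $\Gamma$ so that $r=(R,0)$, and take its $m$ rotations about the origin through multiples of $2\pi/m$. Add the origin as the new source, and denote the resulting broadcast instance by $\Gamma^m$.

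LEMMA 2. *Given $\Gamma$, $m$, and finitely many certificates for cells of $\Gamma$, the following hold for sufficiently large $R$.*

*(a) Levels $0,\dots,|\Gamma|-1$ of a node in a copy have the same meaning as in $\Gamma$. Feasible fractional solutions of the copies, together with level $m$ at the origin, form a feasible fractional solution of $\Gamma^m$. Its cost is $R^2$ plus the sum of their costs.*

*(b) If one of the given certificates is chosen for each copy, then $R^2$ plus the sum of their values is a lower bound for the product of their cells. Here all levels may be allowed at the origin, and all levels above $|\Gamma|-1$ may be allowed at the other nodes.*

*Proof.* As $R$ grows, the distance from a node of a copy to any node outside that copy tends to infinity. The $m$ copies of $r$ have squared distance $R^2$ from the origin. Since $r$ is the unique leftmost point, the squared distance from the origin to any other node exceeds $R^2$ by an amount tending to infinity. With ties ordered as in $\Gamma$, this gives (a).

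For (b), combine the chosen certificates and add the target $V\setminus\{i_0\}$ with weight $R^2$. Only the origin enters this target. Its levels $1,\dots,m$ enter no other target, since targets of $\Gamma$ do not contain $r$. The higher levels of the origin, and all levels that reach outside a copy, satisfy (5) for large $R$. Now apply Lemma 1. □

The first construction shows that the tolerance in Proposition 1 cannot be dropped.

PROPOSITION 4. *For every $m\ge2$ there is a planar broadcast instance with $n=6m$ such that*

$$T(\zeta^*)\le m+1\qquad\text{and}\qquad T_\Delta(\zeta^*)\ge2^m.$$

*Proof.* Put $\eta=1/m$, and choose $\varphi\in(0,\pi/6)$ with $\cos\varphi-\sqrt3\sin\varphi=1-\eta$. Let $\Gamma$ consist of

$$r=(0,0),\quad u_\pm=\Big(\tfrac{\sqrt3}{2},\pm\tfrac12\Big),\quad e=(\sqrt3,0),\quad w_\pm=\Big(\tfrac{\sqrt3}{2}-\sin\varphi,\ \pm\big(\tfrac12+\cos\varphi\big)\Big).$$

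Then

$$|ru_\pm|=|u_+u_-|=|u_\pm e|=|u_\pm w_\pm|=1,\qquad |rw_\pm|^2=3-\eta,\qquad |re|^2=3.$$

The remaining squared distances are $|u_\mp w_\pm|^2=2+2\cos\varphi$, $|ew_\pm|^2=2+\cos\varphi+\sqrt3\sin\varphi$ and $|w_+w_-|^2=(1+2\cos\varphi)^2$. All of them exceed 2.

There are two solutions of cost 3. In $S$, node $r$ has level 5 and all other nodes are idle. In $S'$, node $r$ has level 2, both $u_\pm$ have level 4, and the others are idle.

Put weight 1 on each of the targets $\Gamma\setminus\{r\}$, $\{w_+\}$ and $\{w_-\}$. A node other than $r$ can enter only the last two. It pays at least 1 to enter one of them and more than 2 to enter both. Levels $1,\dots,5$ of $r$ enter $1,1,2,3,3$ targets and cost $1,1,3-\eta,3-\eta,3$. So (5) fails only at level 4 of $r$, and there by $\eta$.

We thus have a certificate of value 3 when level 4 of $r$ is excluded. With the offset $\beta_r=-\eta$, we have one of value $3-\eta$ without restrictions. When $r$ is fixed at level 4, the offset $\beta_r=3-\eta$ and weight 1 on $e$ form a certificate of value $4-\eta$.

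In $\Gamma^m$, branch on $y_{r4}$ in one copy after another, continuing on the zero branch. By Lemma 2, a leaf with $y_{r4}=1$ in some copy has bound at least

$$R^2+(m-1)(3-\eta)+4-\eta=R^2+3m.$$

The last leaf has the same lower bound. Hence $\zeta^*=R^2+3m$ and $T(\zeta^*)\le m+1$.

Next, lower $r$ to level 4 in $S$, and average the result with $S'$. Both assignments serve every destination except $e$. Node $e$ receives half a unit along each path $r\to u_\pm\to e$. This is a feasible fractional solution of cost $3-\eta/2$, and it is allowed by every box that contains $S$ and $S'$.

Choosing $S$ or $S'$ in each copy gives $2^m$ optimal solutions of $\Gamma^m$. If a box contains two of them, we can insert the fractional solution in a copy where they differ and obtain a cost below $\zeta^*$. They must therefore lie in different leaves of any **ΔF2**-tree proving $\zeta^*$. □

The second construction realizes the obstacle (4) with five points.

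PROPOSITION 5. *For every $m\ge2$ there is a planar broadcast instance with $n=5m$ such that*

$$T_\Delta(\zeta^*)\le m+1,\qquad T_+(\zeta^*)\le m+1,\qquad T(\zeta^*)\ge2^m.$$

*Proof.* Put $t=1/m$, and let $\Gamma$ consist of

$$r=\big(-25+\tfrac{3}{16}t^2,\,16\big),\quad a=(-8,0),\quad v=(0,t),\quad v'=(0,-t),\quad w=(4,16).$$

With $\rho=|ra|^2>400$, the other squared distances are

$$
\begin{aligned}
|rw|^2&=\rho+296-\tfrac92t^2, & |av|^2=|av'|^2&=64+t^2, & |vw|^2&=272-32t+t^2,\\
|rv|^2&=\rho+336-32t-2t^2, & |aw|^2&=400, & |v'w|^2&=272+32t+t^2,\\
|rv'|^2&=\rho+336+32t-2t^2, & |vv'|^2&=4t^2.
\end{aligned}
$$

The ordering at $r$ is $a,w,v,v'$, and the ordering at $v$ is $v',a,w,r$. Let $S$ give $r,a,v$ the levels $1,2,3$, and let $S'$ give them the levels $3,0,1$. The other nodes are idle. Both assignments are feasible and cost

$$\sigma=\rho+336-32t+2t^2.$$

For $\kappa\in\{0,16t\}$, consider the following weights, whose sum is $\sigma-4t^2+\kappa$.

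| Target | $\Gamma\setminus\{r\}$ | $\{w\}$ | $\{v,v'\}$ | $\{v'\}$ |
|---|---|---|---|---|
| Weight | $\rho$ | $272-32t-3t^2+\kappa$ | $64+t^2-\kappa$ | $\kappa$ |

We first check (5) at the nodes other than $v$.

- Level $k$ of $r$ enters the first $k$ targets. For $k=1,2,3,4$, their total weight is $\rho$, at most $\rho+272$, exactly $|rv|^2$, and $|rv|^2+\kappa\le|rv'|^2$, respectively.
- Node $a$ pays at least $64+t^2$ to enter either of the last two targets, and this is their combined weight. To enter $\{w\}$ it pays at least 400, which exceeds the sum of the last three weights.
- Node $w$ can enter only the last two targets, and its positive levels cost more than 250.
- Node $v'$ can enter only $\{w\}$, whose weight is less than $|v'w|^2$.

If $\kappa=0$, the only target of positive weight that $v$ can enter is $\{w\}$, and this weight is $|vw|^2-4t^2$. Hence every positive level of $v$ satisfies (5) with slack at least $4t^2$.

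This gives three certificates. Without restrictions, $\kappa=0$ gives the value $\sigma-4t^2$. If $v$ is not allowed to be idle, we add the offset $\beta_v=4t^2$ and obtain $\sigma$. If $v$ is fixed to be idle, $\kappa=16t$ gives $\sigma-4t^2+16t$.

In $\Gamma^m$, branch on whether $v$ is idle in one copy after another, continuing on the non-idle branch. This is a tree for both **ΔF2** and $\mathbf{F2^+}$. A leaf with an idle $v$ has bound at least $R^2+m\sigma-4mt^2+16t>R^2+m\sigma$. The last leaf has bound at least $R^2+m\sigma$. Hence $\zeta^*=R^2+m\sigma$, and both upper bounds follow.

For the lower bound, make $v$ idle in $S'$ and average the result with $S$. Both assignments serve every destination except $v'$. Node $v'$ receives half a unit along $r\to a\to v'$ and half a unit along $r\to v\to v'$. This feasible fractional solution costs $\sigma-2t^2$. Apart from level 0 of $v$, it uses only levels that occur in $S$ or $S'$. An **F2**-cell containing both solutions allows levels 1 and 3 at $v$, and so allows level 0 by (4). As in Proposition 4, the $2^m$ combinations of $S$ and $S'$ must lie in different leaves. □

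## 5 The Formulation with Idle Variables

The lower bounds for **F2** in Propositions 3 and 5 rest on (4), which does not hold for $\mathbf{F2^+}$. We now show that this is the only cause of an exponential disadvantage. With idle variables, one can imitate branching on arbitrary sets of levels at quasi-polynomial cost and with no loss in the bound.

PROPOSITION 6. *Let $\gamma=\log_2\frac{n+3}{2}$. If a tree with arbitrary labels $(i,K)$ and $s$ leaves proves $\theta$, then $T_+(\theta)\le s^\gamma$. In particular, $T_+(\theta)\le T_\Delta(\theta)^\gamma$.*

*Proof.* Note that $\gamma\ge1$. For $u>0$ and $\tau\ge0$ we have $(1+\tau u)(1+\tau/u)\ge(1+\tau)^2$. The Cauchy–Schwarz inequality therefore gives

$$
\begin{aligned}
\big((1+u)^\gamma-1\big)\big((1+1/u)^\gamma-1\big)
&=\gamma^2\int_0^1(1+\tau u)^{\gamma-1}d\tau\int_0^1(1+\tau/u)^{\gamma-1}d\tau\\
&\ge\Big(\gamma\int_0^1(1+\tau)^{\gamma-1}d\tau\Big)^2=\frac{(n+1)^2}{4}.
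\end{aligned}\tag{6}
$$

We prove the proposition for every starting cell, by induction on $s$. The case $s=1$ is trivial. Suppose the root splits $A_i$ into sets of sizes $q_0$ and $q_1$, whose subtrees have $s_0$ and $s_1$ leaves. If one set is empty, pass to the other subtree.

Otherwise we may test the levels of the first set one at a time. This produces $q_0$ cells on which the first subtree proves $\theta$, and one cell on which the second does. By induction, $q_0s_0^\gamma+s_1^\gamma$ leaves suffice. Symmetrically, $s_0^\gamma+q_1s_1^\gamma$ leaves suffice. If both numbers exceeded $s^\gamma$, then (6) with $u=s_0/s_1$ would give

$$q_0q_1>\frac{s^\gamma-s_1^\gamma}{s_1^\gamma}\cdot\frac{s^\gamma-s_0^\gamma}{s_0^\gamma}\ge\frac{(n+1)^2}{4}.$$

This contradicts $q_0+q_1\le n+1$. □

COROLLARY 1. *If a tree with arbitrary labels and $s$ leaves proves $\theta$, then $T_\Delta((1-\varepsilon)\theta)\le s^{\gamma/\varepsilon}$ for all $0<\varepsilon<1$.*

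*Proof.* Combine Propositions 1 and 6. □

The exponent $\gamma$ in Proposition 6 is asymptotically optimal, even when the given tree is a **ΔF2**-tree.

PROPOSITION 7. *For all integers $m,q\ge1$ there is an instance with $n=m(5q+3)$ such that*

$$T_\Delta(\zeta^*)\le2^m\qquad\text{and}\qquad T_+(\zeta^*)\ge(q+1)^m.$$

*For $m=\lceil\log_2q\rceil$ and $q\to\infty$, this gives $T_+(\zeta^*)\ge T_\Delta(\zeta^*)^{(1-o(1))\gamma}$.*

*Proof.* The instance consists of the source and $m$ copies of the following network. The relays are $v,a_1,\dots,a_{2q},b_1,\dots,b_q$, and the source reaches them at cost zero. The destinations are $e_1,\dots,e_{2q+1}$ and $z$. The other listed arcs are:

| From | To | Cost |
|---|---|---|
| $v$ | $e_j$, for $j\le2q$ | $j$ |
| $v$ | $z$ | $q+1$ |
| $a_j$, $j\le q$ | $e_{j+1},\dots,e_{2q+1}$ | $2q-j$ |
| $a_j$, $j>q$ | $e_{j+1},\dots,e_{2q+1}$ and $z$ | $2q+1-j$ |
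| $b_j$ | $z$ | $1$ |

For $1\le j\le2q$, define $S_j$ as follows. Node $v$ uses its highest level of cost $j$, node $a_j$ reaches all its listed recipients, and, if $j\le q$, node $b_j$ reaches $z$. Each $S_j$ serves the copy at cost $2q+1$. Call $j$ *low* if $j\le q$, and *high* otherwise.

If the level of $v$ is at most $q$, unit weights on $e_1,\dots,e_{2q},z$ form a certificate. If it is at least $q+1$, the offset $\beta_v=q+1$ and unit weights on $e_{q+2},\dots,e_{2q+1}$ form one. Both have value $2q+1$. Branching on $x_{v,q+1}$ in every copy thus shows that $\zeta^*=m(2q+1)$ and $T_\Delta(\zeta^*)\le2^m$.

Let $j$ be low and $\ell$ high. Make $b_j$ idle in $S_j$, and average the result with $S_\ell$. Both assignments serve every destination except $z$, which receives half a unit through $v$ and half a unit through $a_\ell$. This solution costs $2q+\frac12$ and uses only levels that occur in $S_j$ or $S_\ell$.

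Consider now the $(2q)^m$ optimal solutions formed from the $S_j$. Those contained in a cell $A$ are indexed by a product $J_1\times\dots\times J_m$. Put $\Phi(A)=0$ if this product is empty, and otherwise put

$$\Phi(A)=\prod_{p=1}^m\Big(1+\min\big\{|J_p\cap[1,q]|,\ |J_p\cap[q+1,2q]|\big\}\Big).$$

In an $\mathbf{F2^+}$-tree proving $\zeta^*$, the root has $\Phi=(q+1)^m$. Every leaf has $\Phi\le1$, because a low and a high index in the same copy would permit the cheaper solution above.

The levels of $v$ in $S_1,\dots,S_{2q}$ are distinct. Every other node has the same level in all but at most one of these solutions. Hence an $\mathbf{F2^+}$-branching either sends the whole product to one child, or splits one $J_p$ into a singleton and a nonempty remainder. In the latter case the factor of the singleton is 1, and the factor of the remainder is at least that of $J_p$ minus 1. So $\Phi$ at a vertex is at most the sum of its values at the two children. The tree therefore has at least $(q+1)^m$ leaves.

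The last assertion follows because $\log_2(q+1)=(1-o(1))\gamma$ when $m=\lceil\log_2q\rceil$. □

## 6 Conclusions

The formulations **F2** and **ΔF2** have the same relaxation but differ sharply in what branching can prove. At any fixed tolerance, the incremental formulation is at most polynomially worse, and for general power requirements it can be exponentially better. At tolerance zero neither dominates. Both exact separations occur for planar broadcast instances, so the density of destinations does not by itself determine which formulation has the smaller tree. Idle variables leave the relaxation of **F2** unchanged and reduce its worst-case disadvantage from exponential to quasi-polynomial.

These results concern the smallest trees in the absence of cutting planes, presolve and decomposition. They do not predict the running time of a particular solver on random instances. We also leave open whether the separation at fixed tolerance in Proposition 3 can occur with Euclidean power requirements.
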